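# A SHORT EXISTENCE PROOF FOR VARIATIONAL INEQUALITIES OVER PRODUCTS OF SETS

Claude

*Autonomous unpublished manuscript*

*Abstract.* We give a short proof of Inoan's existence theorem for variational inequalities over a product of nonempty, convex, weakly closed sets. The governing set-valued mapping has nonempty values and is C-pseudomonotone, coercive, and upper semi-continuous on finite dimensional subspaces. The only tool beyond elementary topology is Brouwer's fixed point theorem. The proof also shows that the original hypothesis of weak* compact values can be omitted.

*Mathematics subject classification (2020):* 47J20, 49J40, 47H10.

*Keywords and phrases:* variational inequality over a product of sets; C-pseudomonotone set-valued mapping; Brouwer's fixed point theorem.

## 1. Introduction

A system of variational inequalities can be written as a single inequality over a Cartesian product, and its solvability has been studied under various monotonicity assumptions (see [1], [11]). Inoan [9, Theorem 6] obtained a solution for coercive, C-pseudomonotone set-valued mappings that have weak* compact values and are upper semi-continuous on finite dimensional subspaces. That proof combines the intersection lemma of Brézis, Nirenberg and Stampacchia [2], a theorem on the semi-continuity of marginal functions, and two further lemmas.

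We prove this theorem directly from Brouwer's theorem, and without the compactness of the values. The idea is that, near a point which is not a solution, one should keep fixed the *direction* toward the test point instead of the test point itself. The semi-continuity that is needed then comes straight from the definition, and on a simplex half of that direction remains feasible at all nearby points.

Closedness of the constraint sets is understood in the weak topology, as the proof in [9] also requires. For convex sets in locally convex spaces this is ordinary closedness. In other spaces ordinary closedness is not sufficient (Remark 8). The parametric results of [9] are not treated here.

The remaining ingredients are classical. The use of a partition of unity together with Brouwer's theorem follows Browder [3], and the passage from finite dimensional sections to the whole set follows [2]. Semi-continuity conditions along fixed directions occur in the work of Ricceri [13] and Cubiotti [4] on discontinuous variational inequalities.

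## 2. An existence result

Let $X_1,\dots,X_n$ be real Hausdorff topological vector spaces with duals $X_1^*,\dots,X_n^*$, and put $X=\prod_i X_i$. Weak convergence is denoted by $\rightharpoonup$. Let $K=\prod_i K_i$, where each $K_i\subset X_i$ is nonempty and convex. Let $F=(F_1,\dots,F_n)$, where each $F_i:K\to 2^{X_i^*}$ has nonempty values. For $x\in K$ and $v\in X$ we write

$$\sigma(x,v)=\sum_{i=1}^n\ \sup_{f_i\in F_i(x)}\langle f_i,v_i\rangle\in(-\infty,+\infty].$$

The problem to be solved is:

$$\text{find } x\in K \text{ such that } \sigma(x,y-x)\geqslant 0\ \text{ for all } y\in K. \tag{VI}$$

We say that $F$ is *upper semi-continuous on finite dimensional subspaces* if the following holds for every $i$ and every finite dimensional subspace $Z\subset X$: when $x\in K\cap Z$ and a weak* open set contains $F_i(x)$, that set also contains $F_i(u)$ for all $u\in K\cap Z$ near $x$.

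Let $\Delta=\{\lambda\in\mathbb R^m \mid \lambda_j\geqslant0,\ \sum_j\lambda_j=1\}$. We rely on one quoted result.

**LEMMA 1.** (Brouwer) *Every continuous mapping of $\Delta$ into itself has a fixed point.*

We first solve the problem on polytopes.

**LEMMA 2.** *Let $F$ be upper semi-continuous on finite dimensional subspaces and let $A=\{a^1,\dots,a^m\}\subset K$. Then there is $x\in\operatorname{co}A$ such that $\sigma(x,y-x)\geqslant0$ for all $y\in\operatorname{co}A$.*

*Proof.* The continuous linear map $\pi:\mathbb R^m\to\operatorname{span}A$, $\pi\lambda=\sum_j\lambda_ja^j$, sends $\Delta$ onto $\operatorname{co}A$. Suppose that the lemma is false. Given $\mu\in\Delta$, choose $\nu\in\Delta$ with $\sigma(\pi\mu,\pi\nu-\pi\mu)<0$, and put $d=(\nu-\mu)/2$. We claim that all $\lambda$ in some open neighborhood $U$ of $\mu$ in $\Delta$ satisfy

$$\lambda+d\in\Delta\qquad\text{and}\qquad\sigma(\pi\lambda,\pi d)<0. \tag{1}$$

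For $\lambda\in\Delta$ near $\mu$ we have $\lambda_j\geqslant\mu_j/2$ for every $j$, by continuity if $\mu_j>0$ and trivially if $\mu_j=0$. So the coordinates of $\lambda+d$ are nonnegative, and their sum is $1$. Next, since $\sigma(\pi\mu,\pi d)<0$, there are real numbers $c_i$ with $\sum_i c_i<0$ such that $F_i(\pi\mu)$ lies in the weak* open half-space $\{f_i \mid \langle f_i,(\pi d)_i\rangle<c_i\}$. For $\lambda$ near $\mu$ the same half-space contains $F_i(\pi\lambda)$, so $\sigma(\pi\lambda,\pi d)\leqslant\sum_ic_i<0$. This proves (1).

Finitely many of these neighborhoods, say $U_1,\dots,U_p$ with vectors $d^1,\dots,d^p$, cover $\Delta$. Let $\beta_1,\dots,\beta_p$ be a continuous partition of unity on $\Delta$ with $\beta_k=0$ outside $U_k$. By the first part of (1), the continuous mapping

$$g(\lambda)=\sum_{k=1}^p\beta_k(\lambda)\,(\lambda+d^k)$$

sends $\Delta$ into itself. At a fixed point $\lambda$ of $g$ we have $\sum_k\beta_k(\lambda)d^k=0$. Choose any $f_i\in F_i(\pi\lambda)$, $i=1,\dots,n$. The second part of (1) gives

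$$0=\sum_{k=1}^p\beta_k(\lambda)\sum_{i=1}^n\langle f_i,(\pi d^k)_i\rangle\leqslant\sum_{k:\ \beta_k(\lambda)>0}\beta_k(\lambda)\,\sigma(\pi\lambda,\pi d^k)<0,$$

a contradiction. □

The passage from polytopes to $K$ uses the pseudomonotonicity condition of [9, Definition 4], which we need only for points of $K$. It was studied earlier in [10], and a closely related condition appears in [2]. We denote by $[x,y]$ the segment joining $x$ and $y$.

**DEFINITION 3.** The mapping $F$ is *C-pseudomonotone* if $\sigma(x,y-x)\geqslant0$ whenever $x,y\in K$ and there is a net $\{x^\alpha\}\subset K$ such that $x^\alpha\rightharpoonup x$ and

$$\sigma(x^\alpha,z-x^\alpha)\geqslant0\quad\text{for all } z\in[x,y]\text{ and all }\alpha.$$

**THEOREM 4.** *Let the sets $K_i$ be nonempty, convex and weakly closed, and let the mappings $F_i:K\to2^{X_i^*}$ have nonempty values. Suppose that:*

*(a) $F$ is C-pseudomonotone;*

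*(b) there are a weakly compact set $B\subset X$ and a point $z^0\in K$ such that $\sigma(x,z^0-x)<0$ for all $x\in K\setminus B$;*

*(c) $F$ is upper semi-continuous on finite dimensional subspaces.*

*Then (VI) has a solution.*

*Proof.* Direct the finite sets $A\subset K$ that contain $z^0$ by inclusion, and for each of them let $x^A\in\operatorname{co}A$ be given by Lemma 2. Since $\sigma(x^A,z^0-x^A)\geqslant0$, condition (b) places $x^A$ in the weakly compact set $K\cap B$. Hence a subnet $\{x^{A_\alpha}\}$ converges weakly to some $x\in K$.

Let $y\in K$. From some index on, $A_\alpha$ contains both $x$ and $y$. Then $[x,y]\subset\operatorname{co}A_\alpha$, and so $\sigma(x^{A_\alpha},z-x^{A_\alpha})\geqslant0$ for all $z\in[x,y]$. Condition (a), applied to this tail of the subnet, gives $\sigma(x,y-x)\geqslant0$. □

**REMARK 5.** Theorem 6 of [9] assumes (a), (b), (c) and, in addition,

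*(d) every set $F_i(x)$ is weak\* compact.*

It is therefore contained in Theorem 4. The inclusion is strict: for $n=1$, $K=B=[0,1]$ and $F\equiv[1,\infty)$, conditions (a)–(c) hold and (d) fails.

**REMARK 6.** The proof in [9] can be shortened by applying Ky Fan's minimax inequality [7] on $\operatorname{co}A$ and then passing to the limit as above. Both versions need the sets

$$V_y=\{x \mid \sigma(x,y-x)<0\}$$

to be open in finite dimensional sections of $K$. Here $x$ occurs in both arguments of $\sigma$, which is why [9] uses (d), the joint continuity of the pairing and the marginal function theorem. One can also start from the Hartman–Stampacchia theorem for mappings with compact convex values (see [3] and, for a recent proof by approximation, [8]), but then $F$ must first be restricted and convexified. In Lemma 2 these preparations are replaced by the inequality $\lambda_j\geqslant\mu_j/2$, and no intersection, minimax or set-valued fixed point theorem is used.

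Under the hypothesis of Lemma 2 alone, the sets $V_y$ need not even be open. For $n=1$, $K=[0,1]^2$ and $F\equiv\{(1,s)\mid s\in\mathbb R\}$, one finds $V_0=(0,1]\times\{0\}$.

**REMARK 7.** Every proof of the theorem must use or reprove Brouwer's theorem, because the latter is a special case. Indeed, let $h:\Delta\to\Delta$ be continuous, and take $n=1$, $K=B=\Delta$ and $F(x)=\{x-h(x)\}$. Conditions (a)–(d) hold, and the choice $y=h(x)$ in (VI) gives $-\|x-h(x)\|^2\geqslant0$.

**REMARK 8.** Weak closedness was used only to know that $K\cap B$ is weakly compact. It can thus be omitted when $B\subset K$, and it follows from closedness when the spaces are locally convex. In general, however, the word "closed" in [9, Theorem 6] has to refer to the weak topology, as the following example with $n=1$ shows.

The space $E=L^{1/2}[0,1]$ has no nonzero continuous linear functional [5], and it has the cardinality of the continuum. Let $c_{00}$ be the space of finitely supported sequences. The algebraic dimension of $\ell^2/c_{00}$ is the continuum, so there is a linear surjection $T:\ell^2\to E$ that vanishes on $c_{00}$. Let $X$ be $\ell^2$ with the Hausdorff vector topology induced by the embedding $x\mapsto(x,Tx)$ into $\ell^2\times E$.

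The closure of the graph of $T$ is a subspace containing $\ell^2\times\{0\}$, so by surjectivity it equals $\ell^2\times E$. Every continuous linear functional on $X$ therefore extends to $\ell^2\times E$, where it vanishes on $\{0\}\times E$. Thus $X^*=\ell^2$, and the weak topology of $X$ is the usual one.

Let $B$ be the closed unit ball of $\ell^2$ and let $K=B\cap\ker T$, which is convex and closed in $X$. Choose a unit vector $a$ with $Ta\neq0$, and let $F\equiv\{-a\}$. Conditions (a)–(d) hold, (b) being vacuous. A solution $x$ of (VI) would satisfy $\langle a,x\rangle\geqslant\langle a,y\rangle$ for all $y\in K$. The truncations of $a$ belong to $K$, so $\langle a,x\rangle\geqslant1$. This forces $x=a$, which is not in $K$.

Related results for equilibrium problems in topological vector spaces can be found in [6], and further variational inequalities for set-valued mappings in [12].
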